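# Sample size exponents for dimension reduction with normal predictors and a noisy response

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that $p$ standard normal predictors act on a bounded response through a fixed regression of fixed dimension, and that the response is observed with normal error of variance $\sigma^2$. If $p\to\infty$ and $p\sigma^{2k}\ll n\ll p\sigma^{2k+2}$, the part of the central subspace that can be recovered from $n$ observations is exactly the central $k$th-moment subspace. For $\sigma^2=p^a$ and $n=p^\alpha$ we define a possibly smaller *accessible subspace* by a max–min formula in the conditional moments. Except at finitely many $\alpha$, an iterated covariance method captures it in polynomial time, without a model for the regression or knowledge of $\sigma$. Conversely, every kernel matrix built from $U$-statistics of order up to a small power of $p$ is asymptotically uncorrelated with the rest of the central subspace. The thresholds can involve fractional powers of $\sigma^2$, because moments of different orders co-operate.

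*Keywords:* Central $k$th-moment subspaces; Hermite polynomials; Low degree estimation; Measurement error; Multi-index models

## 1. Introduction

Sufficient dimension reduction looks for the few linear combinations of the predictors on which a response depends. Yin and Cook (2002) arranged these combinations in a hierarchy. Their central $k$th-moment subspace (CKMS) holds the directions that are needed for the first $k$ conditional moments, and their method $\mathrm{cov}_k$ estimates such directions from covariances between the predictors and powers of the response. They suggested that concentrating on a few moments should improve estimation. Behind that suggestion lies a general question: which directions can be found from a sample of a given size, and which moments should be used to find them?

We answer this question for many normal predictors and a bounded response that is observed with normal error. There are three conclusions.

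First, the noise itself imposes the moment hierarchy. A direction that first appears in the $k$th moment requires a sample of order $p\sigma^{2k}$, whatever method is used (Section 3).

Second, methods based on sample moments face a further limit, which we determine exactly on the scale of powers of $p$. Section 4 defines the accessible subspace and gives a polynomial time method that captures it, outside a finite set of exponents. Section 5 shows that kernel matrices of order up to a small power of $p$ cannot go beyond it. These are our main results.

Third, this limit cannot be found by choosing the best single moment. In one example, covariances with the predictors need $p\sigma^4$ observations, and the mean function, with the second moment held constant, has threshold $p^{3/2}\sigma^2$. The true threshold is $p\sigma^3$ when $\sigma^2=p^a$ with $0<a<1$. In another example, a variance direction that no method can estimate lowers the threshold for a mean direction by a power of $p$.

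Section 2 describes the setting and earlier work, and Section 6 discusses limitations. All proofs are in Appendix A.

We write $P_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$, and $Q_{\mathcal S}=I-P_{\mathcal S}$. A matrix subscript stands for its column space. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$ and the operator norm is $\|\cdot\|$. If $T$ is a symmetric tensor of order $l$ and $A$ has order $l-h$, then $T[A]$ is their contraction, which has order $h$. Constants $C$ do not depend on $n$, $p$ or $\sigma$.

## 2. Moment subspaces and noisy responses

### 2.1. Definitions

Let $Z\sim N_p(0,I)$, let $\gamma$ be an unknown $p\times d$ matrix with orthonormal columns and put $U=\gamma^{\mathrm T}Z$. We assume that $Y$ is independent of $Z$ given $U$, that $|Y|\le1$, and that the law of $(U,Y)$ stays fixed as $p$ grows. We take $d$ to be minimal, so $\gamma$ spans the central subspace $\mathcal S_{Y|Z}$ (Cook, 1998). The data are $n$ independent copies of $(Z,Y^*)$, where

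$$Y^*=Y+\sigma\varepsilon,\qquad \sigma\ge1, \tag{1}$$

and $\varepsilon\sim N(0,1)$ is independent of $(Z,Y)$.

A subspace $\mathcal S$ is a $k$th-moment dimension reduction subspace if $E(Y^j|Z)$ is a function of $P_{\mathcal S}Z$ for $j\le k$ (Yin and Cook (2002), proposition 1). The CKMS $\mathcal S^{(k)}_{Y|Z}$ is the smallest such subspace. It equals $\gamma\mathcal S_k$, where $\mathcal S_k=\mathcal S^{(k)}_{Y|U}\subseteq\mathbb R^d$. We put $\mathcal S_0=\{0\}$.

The Hermite tensors are defined by $\exp(t^{\mathrm T}z-|t|^2/2)=\sum_l H_l(z)[t^{\otimes l}]/l!$. Let

$$M_{jl}=E\{Y^jH_l(U)\},\qquad T_{jl}=E\{Y^jH_l(Z)\}=\gamma^{\otimes l}M_{jl}.$$

The vectors $T_{11},\dots,T_{k1}$ span the covariance subspace $\mathcal S^{(k)}_{\mathrm{cov}}$ that is estimated by $\mathrm{cov}_k$, and $T_{12}$ is the kernel for principal Hessian directions (Li, 1992). The $M_{jl}$ are the Hermite coefficients of $E(Y^j|U)$, so

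$$\mathcal S_k^\perp=\{v: M_{jl}[v]=0\text{ for all }j\le k,\ l\ge1\}. \tag{2}$$

### 2.2. Estimation methods and known limits

In parametric latent variable models it is well known that features determined by $k$th moments cost $\sigma^{2k}$ observations (Bandeira *et al.*, 2020; Balanov *et al.*, 2026a, b). Section 3 adapts that principle to dimension reduction.

For a fixed noise level and $d=1$, the cost of gradient methods is governed by the first non-zero Hermite coefficient of the mean function, whose order is the *information exponent* (Ben Arous *et al.*, 2021). Transforming the response, for instance by powers (Lee *et al.*, 2024), can lower this order. Its least value $l^*$ is the *generative exponent* of Damian *et al.* (2024), who obtained the threshold $p^{\max(1,l^*/2)}$. For $d>1$, directions are found in stages (Abbe *et al.*, 2023). Damian *et al.* (2025) determined the resulting exponent, with low degree lower bounds for an associated testing problem; see also Diakonikolas *et al.* (2025). Joshi *et al.* (2025) treated single-index problems one harmonic degree at a time.

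For $n$ proportional to $p$, Troiani *et al.* (2025) characterized what message passing recovers. The closest work on large noise is that of Defilippis *et al.* (2026). For symmetric single-index links they showed that the message passing threshold is governed by the number called $k_2$ below.

The staged theories regard a direction as either found or not found. With growing noise we must also keep track of estimates whose correlation with the truth tends to zero. Richard and Montanari (2014) showed that a weak initial estimate can help in tensor principal component analysis. Here the regression supplies its own weak estimates, at several scales at once.

## 3. The information in a noisy sample

The first result needs no condition on the predictors.

**Proposition 1.** Let $X$ be any random vector, let $|Y|\le1$ and define $Y^*$ by equation (1), with $\varepsilon$ independent of $(X,Y)$. Let $I_\sigma(\mathcal S)$ be the conditional mutual information of $Y^*$ and $X$ given $P_{\mathcal S}X$. If $\mathcal S$ is a $k$th-moment dimension reduction subspace for $Y$ on $X$, then $I_\sigma(\mathcal S)\le C\sigma^{-2k-2}$. Otherwise $\liminf_{\sigma\to\infty}\sigma^{2k}I_\sigma(\mathcal S)>0$.

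All remaining results assume the setting of Section 2.1.

**Theorem 1.**

(a) If $k\ge1$, $\sigma$ is known and $n/(p\sigma^{2k})\to\infty$, there is an estimator $\hat{\mathcal S}$, not depending on the law of $(U,Y)$, such that $\|P_{\hat{\mathcal S}}-P_{\gamma\mathcal S_k}\|\to0$ in probability, uniformly in $\gamma$.

(b) Let $k\ge0$ and $p>d$, and let $\gamma$ be uniformly distributed. For every unit vector $v\perp\mathcal S_k$ and every unit vector $\hat u$ computed from the data,

$$E(\hat u^{\mathrm T}\gamma v)^2\le \frac{C(1+n\sigma^{-2k-2})}{p-d}.$$

Thus, when $p\to\infty$ and $p\sigma^{2k}\ll n\ll p\sigma^{2k+2}$, the CKMS can be estimated consistently and its complement in the central subspace cannot be estimated at all. The estimator in part (a) searches over all subspaces. We next ask what can be done without such a search.

## 4. The accessible subspace

From now on $p\to\infty$ with

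$$\sigma^2=p^a,\qquad n=\lfloor p^\alpha\rfloor,$$

where $a\ge0$ and $\alpha>0$ are fixed.

### 4.1. Population structure

**Definition 1.** A *weighting* is an orthonormal basis $b_1,\dots,b_d$ of $\mathbb R^d$ with weights $w_1,\dots,w_d\in[0,\frac12]$. A *term* is a list $(j;i_1,\dots,i_l)$, with $j,l\ge1$ and repeated indices allowed, such that

$$M_{jl}[b_{i_1}\otimes\dots\otimes b_{i_l}]\ne0.$$

The list is ordered so that $w_{i_1}$ is its largest weight. The term is *active* if $w_{i_1}>0$, and its *cost* is

$$1+aj+w_{i_2}+\dots+w_{i_l}-w_{i_1}. \tag{3}$$

The *height* of the weighting is the infimum of the costs of its active terms.

To interpret the cost, imagine that we hold estimates whose squared cosines with the $\gamma b_i$ are $p^{-w_i}$. Contract a sample version of $T_{jl}$ with the estimates for $i_2,\dots,i_l$. The resulting vector has squared signal $p^{-w_{i_2}-\dots-w_{i_l}}$ and squared noise $p\sigma^{2j}/n$. It improves the estimate of $\gamma b_{i_1}$ when $\alpha$ exceeds the cost. A weighting of height greater than $\alpha$ is therefore a state in which no improvement is available. The weights are capped at $\frac12$ because an index can instead be summed against a second sample tensor.

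**Definition 2.** Let $\mathcal N_\alpha$ be the span of all basis vectors that have positive weight in some weighting of height greater than $\alpha$. The *accessible subspace* is $\mathcal A_\alpha=\mathcal N_\alpha^\perp$, or $\gamma\mathcal A_\alpha$ in the scale of $Z$. We call $\alpha$ *critical* if $\mathcal A_{\alpha'}\ne\mathcal A_\alpha$ for every $\alpha'<\alpha$.

The subspaces $\mathcal A_\alpha$ increase with $\alpha$, so at most $d$ values are critical. The next proposition places the accessible subspace between the two subspaces of Yin and Cook.

**Proposition 2.** If $1+ak<\alpha<1+a(k+1)$, then

$$\mathcal S^{(k)}_{\mathrm{cov}}\subseteq\gamma\mathcal A_\alpha\subseteq\mathcal S^{(k)}_{Y|Z}.$$

The column spaces of $T_{12},\dots,T_{k2}$ also lie in $\gamma\mathcal A_\alpha$.

For a single index the critical value has a closed form.

**Proposition 3.** Let $d=1$ and $k_l=\inf\{j\ge1:M_{jl}\ne0\}$. The critical value is

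$$\alpha^*=\min\left[1+ak_1,\ \ \inf_{l\ge2}\Big(\frac l2+ak_l\Big),\ \ \inf_{l\ge3}\Big\{1+a\,\frac{k_l+(l-2)k_1}{l-1}\Big\}\right],$$

where expressions that involve an infinite $k_1$ or $k_l$ are omitted.

At $a=0$ this is $\max(1,l^*/2)$, with $l^*$ the generative exponent. If the mean function is not constant and has information exponent $l$, it is $a+\max(1,l/2)$ for all large $a$. The third expression describes co-operation between two moments, and it can be the smallest for intermediate $a$.

In the following examples $Y\in\{-1,0,1\}$. Its odd conditional moments then all equal the first, and its even conditional moments all equal the second. Put

$$m(u)=\{\sin(2u)-2e^{-3/2}\sin(u)\}/6.$$

This odd function is bounded by $\frac14$. Its first Hermite coefficient is zero and its third is not.

#### 4.1.1. Example 1

Let $d=1$, $E(Y|U)=m(U)$ and $E(Y^2|U)=\frac12+\frac14\sin(U)$. Then $k_1=2$, $k_2=\infty$ and $k_3=1$. For $0<a<1$, proposition 3 gives $\alpha^*=1+3a/2$, which is a sample size of $p\sigma^3$. Unrestricted search needs only $p\sigma^2$, by theorem 1.

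Neither moment gives $p\sigma^3$ on its own. If $E(Y^2|U)$ is replaced by $\frac12$, the threshold becomes $p^{3/2}\sigma^2$. Both $\mathrm{cov}_k$ and sliced inverse regression (Li, 1991) use sample means of vectors $g(Y^*)Z$. By expressions (7) and (8) in Appendix A and the Cauchy–Schwarz inequality, such a mean has squared signal at most $C\sigma^{-4}E\{g(Y^*)^2\}$. Its mean-squared noise is at least $(p-1)E\{g(Y^*)^2\}/n$, so the noise dominates when $n\ll p\sigma^4$. In the range $p\sigma^3\ll n\ll p\sigma^4$ the covariance vector is nearly orthogonal to $\gamma$, but it is a good enough starting point for the cubic term of the mean.

#### 4.1.2. Example 2

Let $d=2$, $0<a<\frac34$, $E(Y|U)=m(U_2)$ and

$$E(Y^2|U)=\tfrac12+\tfrac18\sin(U_1)\{1+\sin(U_2)\}.$$

The co-ordinate basis $(e_1,e_2)$ with weights $(a/3,2a/3)$ has height $1+5a/3$. Hence $\mathcal A_\alpha=\{0\}$ below this value.

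Now consider a weighting of height greater than $1+5a/3$, and suppose that a vector $b_i$ of positive weight is not orthogonal to $e_2$. Since $M_{13}\propto e_2^{\otimes3}$, we must have $w_i>2a/3$. Since $M_{21}\propto e_1$, every basis vector that is not orthogonal to $e_1$ has weight below $a/3$. The basis is therefore $(e_1,e_2)$ up to order and signs. But then the term $M_{22}[e_2\otimes e_1]$ costs less than $1+5a/3$, a contradiction. With proposition 2 this gives

$$\mathcal A_\alpha=\mathrm{span}(e_2)\qquad\text{for }1+5a/3<\alpha<1+2a.$$

The mean direction thus becomes accessible at $n=p\sigma^{10/3}$. If $E(Y^2|U)$ is replaced by $\frac12$, the law of $(U_2,Y)$ is unchanged, yet the threshold rises to $p^{3/2}\sigma^2$. The gain comes from $U_1$, whose direction no method can estimate while $n\ll p\sigma^4$.

### 4.2. Methodology

The method has an integer tuning constant $L$ and a tolerance $\eta\in(0,1)$. Split the data into $4L$ batches of size $\lfloor n/(4L)\rfloor$. Let $\mathcal V_0$ be the span of $L$ independently generated $N_p(0,I)$ vectors.

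In round $t=0,\dots,L-1$, take two unused batches. Let $\hat T_{jl}$ and $\hat T'_{jl}$ be the averages of $Y^{*j}H_l(Z)$ over these batches. Let $\mathcal V_{t+1}$ be spanned by $\mathcal V_t$ and all the vectors

$$\hat T_{jl}[x_1\otimes\dots\otimes x_{l-1}], \tag{4}$$

$$\hat T_{jl}\big[x_1\otimes\dots\otimes x_r\otimes\hat T'_{j'l}[x'_0\otimes\dots\otimes x'_r]\big],\qquad 0\le r\le l-2, \tag{5}$$

where $1\le j,j',l\le L$ and all the $x_i$ and $x_i'$ lie in $\mathcal V_t$.

Call the final subspace $\mathcal V$. Repeat the procedure independently on the other $2L$ batches to obtain $\mathcal V'$. The estimate $\hat{\mathcal S}$ is spanned by the eigenvectors of $Q_{\mathcal V}+Q_{\mathcal V'}$ with eigenvalue at most $\eta^2$.

For $l=1$, the vectors (4) are those of $\mathrm{cov}_L$. For $l=2$ they resemble the iterated Hessian transformations of Cook and Li (2002). Expression (5) is a step of power iteration on an unfolded tensor (Richard and Montanari, 2014; Hopkins *et al.*, 2015).

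By multilinearity it is enough to use a basis of $\mathcal V_t$, so $\dim(\mathcal V)$ is bounded in terms of $L$. The method takes $O(np^L)$ arithmetic operations and one eigendecomposition of bounded size. It uses neither $\sigma$ nor the law of $(U,Y)$.

**Theorem 2.** Suppose that $\alpha$ is not critical. There is an $L_0$, depending on $a$, $\alpha$ and the law of $(U,Y)$, such that for every fixed $L\ge L_0$ and $\eta\in(0,1)$, uniformly in $\gamma$,

$$\|Q_{\hat{\mathcal S}}P_{\gamma\mathcal A_\alpha}\|=o_P(1),\qquad \|Q_\gamma P_{\hat{\mathcal S}}\|^2\le2\eta+o_P(1).$$

If $\eta$ tends to zero sufficiently slowly, $\hat{\mathcal S}$ asymptotically contains the accessible subspace and is contained in the central subspace. In particular, it is then consistent for $\mathcal S_{Y|Z}$ when $\mathcal A_\alpha=\mathbb R^d$.

## 5. Connection between $\mathcal A_\alpha$ and kernel matrices

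Many dimension reduction methods estimate a $p\times p$ kernel matrix whose column space lies in the central subspace. We say that a statistic has *order at most $D$* if it is a sum of square integrable functions, each depending on at most $D$ observations. The functions are otherwise arbitrary, and they may depend on $\sigma$ and on the law of $(U,Y)$. This is the samplewise degree of Brennan *et al.* (2021).

The class contains all $U$- and $V$-statistics of order $D$. It also contains powers of sample moment matrices, which are used to approximate projections onto their leading eigenvectors.

**Theorem 3.** Let $\gamma$ be uniformly distributed.

(a) There is a $c>0$ such that, for all large $p$, every $p\times p$ statistic $\hat K$ of order at most $p^c$ satisfies

$$\big|E\{(\gamma v)^{\mathrm T}\hat K\gamma v'\}\big|\le p^{-c}\,(E|\hat K|^2)^{1/2}$$

for all unit vectors $v\perp\mathcal A_\alpha$ and $v'\in\mathbb R^d$.

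(b) If $\alpha$ is not critical, there are a $c>0$ and non-zero statistics $\hat K$ of bounded order such that, for all large $p$,

$$E\{(\gamma v)^{\mathrm T}\hat K\gamma v\}\ge c\,(E|\hat K|^2)^{1/2}$$

for all unit vectors $v\in\mathcal A_\alpha$.

Within this class of statistics the accessible subspace is therefore the exact limit. In particular, no statistic of order at most $p^c$ is consistent in mean square for $P_\gamma$ unless $\mathcal A_\alpha=\mathbb R^d$.

Part (a) bounds estimation directly, with no reduction to a testing problem. Its proof adapts the cumulant method of Schramm and Wein (2022), in a dual form similar to that of Sohn and Wein (2025). The weighting enters through a counting inequality that reproduces the cost (3).

## 6. Discussion

### 6.1. Assumptions

Normality of the predictors is used in every result except proposition 1. Normality of $\varepsilon$ is not needed for theorem 2. Its proof uses only equation (6), which holds for any fixed error law with finite moments once the Hermite polynomials are replaced by the Appell polynomials of that law. The method itself does not change. The lower bounds use both normality of the error and boundedness of $Y$.

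### 6.2. Scope of the lower bound

Theorem 3(a) is unconditional for the class of statistics that it covers. It is not a lower bound for all polynomial time algorithms. Low degree bounds are commonly read as evidence of computational hardness, but that reading can fail (Jia and Vijayaraghavan, 2026).

### 6.3. Use in practice

The results identify exponents. They do not give sharp constants or say what can be attained at a critical $\alpha$. The constant $L_0$ is not explicit, and the method is not designed for small samples. The examples do suggest that covariances with higher powers of the response can be useful starting values, even when they are poor estimates and only the mean is of interest.

## Appendix A: Justifications

### A.1. Preliminaries

Let $\mathrm{He}_j$ be the monic Hermite polynomials and put $g_j(y)=\sigma^j\mathrm{He}_j(y/\sigma)$. Since $|Y|\le1\le\sigma$,

$$E\{g_j(Y^*)|Y,Z\}=Y^j,\qquad E\{g_j(Y^*)^2|Y,Z\}\le C_j\sigma^{2j}. \tag{6}$$

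Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and put

$$\pi_j(y)=\phi_\sigma(y)\,\mathrm{He}_j(y/\sigma)/j!,\qquad q(y)=\phi_\sigma(y)\exp(-|y|/\sigma-\tfrac12).$$

If a law on $[-1,1]$ has moments $c_j$, its convolution with $\phi_\sigma$ is

$$\phi_\sigma(y)\,E\exp\{yY/\sigma^2-Y^2/(2\sigma^2)\}=\sum_{j\ge0}c_j\sigma^{-j}\pi_j(y)\ \ge\ q(y). \tag{7}$$

The norm of $\pi_j$ in $L^2(dy/q)$ does not depend on $\sigma$. Its square is $e^{1/2}E\{\mathrm{He}_j(\varepsilon)^2e^{|\varepsilon|}\}/(j!)^2$. This is at most $C3^j/j!$, by the Cauchy–Schwarz inequality and the standard bound $E\,\mathrm{He}_j(\varepsilon)^4\le9^j(j!)^2$. The norms are therefore summable. The triangle and Cauchy–Schwarz inequalities now give absolute constants $\tau_j$, with $\sum\tau_j<\infty$, such that for every bounded sequence $(c_j)$

$$\int\Big(\sum_jc_j\sigma^{-j}\pi_j\Big)^2\frac{dy}{q}\le\sum_j\tau_j\sigma^{-2j}c_j^2. \tag{8}$$

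### A.2. Proposition 1

Let $f_1$ and $f_2$ be the densities of $Y^*$ given $X$ and given $P_{\mathcal S}X$. Put $c_j=E(Y^j|X)-E(Y^j|P_{\mathcal S}X)$. Then $I_\sigma=E\,\mathrm{KL}(f_1,f_2)$, where KL is the Kullback–Leibler divergence.

If $c_j=0$ for $j\le k$, expressions (7) and (8) give

$$\mathrm{KL}(f_1,f_2)\le\int(f_1-f_2)^2/q\le C\sigma^{-2k-2}.$$

Otherwise $Ec_j^2>0$ for some $j\le k$. By equation (6) and the Cauchy–Schwarz inequality,

$$c_j^2=\Big\{\int g_j(f_1-f_2)\Big\}^2\le C\sigma^{2j}\int(\sqrt{f_1}-\sqrt{f_2})^2\le C\sigma^{2k}\,\mathrm{KL}(f_1,f_2).$$

Taking expectations completes the proof.

### A.3. Theorem 1

#### A.3.1. Part (a)

For $|t|\le1$, let $\hat\Psi_j(t)$ be the sample mean of $g_j(Y^*)\exp(\mathrm it^{\mathrm T}Z+|t|^2/2)$. Its expectation is $\psi_j(\gamma^{\mathrm T}t)$, where

$$\psi_j(x)=\sum_{l\ge0}\mathrm i^lM_{jl}[x^{\otimes l}]/l!$$

is analytic. Apply symmetrization and the contraction inequality (Ledoux and Talagrand (1991), theorem 4.12) to the real and imaginary parts. This gives

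$$E\sup_{|t|\le1}|\hat\Psi_j(t)-\psi_j(\gamma^{\mathrm T}t)|\le C\big[E\{g_j(Y^*)^2(1+|Z|^2)\}/n\big]^{1/2}\le C\sigma^j(p/n)^{1/2}.$$

Put $\epsilon=(p\sigma^{2k}/n)^{1/4}$. With probability tending to 1, the suprema for $j\le k$ are all at most $\epsilon/2$. We work on this event.

Let $\hat{\mathcal S}$ be a subspace of least dimension such that $|\hat\Psi_j(t)-\hat\Psi_j(P_{\hat{\mathcal S}}t)|\le\epsilon$ for all $j\le k$ and $|t|\le1$. By equation (2), $\gamma\mathcal S_k$ satisfies this constraint. Hence $\dim(\hat{\mathcal S})\le\dim(\mathcal S_k)$.

Let $u\perp\hat{\mathcal S}$ be a unit vector and put $v=\gamma^{\mathrm T}u$. The vectors $\gamma x+su$ and $\gamma x$ have the same projection on $\hat{\mathcal S}$, so

$$\max_{j\le k}\ \sup_{|x|,|s|\le1/2}|\psi_j(x+sv)-\psi_j(x)|\le3\epsilon.$$

The left-hand side is a fixed continuous function of $v$ on the unit ball of $\mathbb R^d$. By analyticity and equation (2), it vanishes only on $\mathcal S_k^\perp$. Compactness gives $\|P_{\gamma\mathcal S_k}Q_{\hat{\mathcal S}}\|\to0$. The two dimensions are then eventually equal, and the result follows.

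#### A.3.2. Part (b)

Define a reference law for $\gamma$ and the data by replacing the law of $Y^*$ given $Z$ with its law given $P_{\mathcal S_k}U$. By proposition 1, the divergence of the true law from the reference law is at most $Cn\sigma^{-2k-2}$.

Under the reference law, the data depend on $\gamma$ only through $\gamma P_{\mathcal S_k}$. Given these, $\gamma v$ is uniform on the unit sphere of a space of dimension at least $p-d$. The even moments of $(p-d)^{1/2}\hat u^{\mathrm T}\gamma v$ are then at most those of $N(0,1)$. Thus $\exp\{(p-d)(\hat u^{\mathrm T}\gamma v)^2/4\}$ has reference expectation at most $\sqrt2$. The variational inequality for relative entropy gives

$$\tfrac14(p-d)\,E(\hat u^{\mathrm T}\gamma v)^2\le Cn\sigma^{-2k-2}+\log\sqrt2 .$$

### A.4. Proposition 2

A term with $j\le k$ and $l\le2$ costs at most $1+ak$. It cannot be active in a weighting of height greater than $\alpha$. Every vector of positive weight in such a weighting therefore annihilates $M_{j1}$ and $M_{j2}$. This proves the first inclusion and the last statement.

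For the second inclusion, give weight 0 to an orthonormal basis of $\mathcal S_k$ and a small weight $w>0$ to an orthonormal basis of $\mathcal S_k^\perp$. By equation (2), every active term has $j\ge k+1$. The height is at least $1+a(k+1)-w$, which exceeds $\alpha$ for small $w$.

### A.5. Proposition 3

With weight $w>0$, the height is $\inf_lc_l$, where $c_l=1+ak_l+(l-2)w$ and $l$ ranges over the orders with $k_l<\infty$. The critical value is the supremum of these heights.

We have $c_1\le1+ak_1$. For $l\ge2$ we have $c_l\le l/2+ak_l$ and

$$\frac{c_l+(l-2)c_1}{l-1}=1+a\,\frac{k_l+(l-2)k_1}{l-1}.$$

Hence every height is at most $\alpha^*$.

Conversely, let $\alpha<\alpha^*$ and take $w=\min(\frac12,1+ak_1-\alpha)$, or $w=\frac12$ if $k_1=\infty$. Then $c_1\ge\alpha$ whenever $c_1$ is defined. If $w=\frac12$, then $c_l\ge\alpha^*$ for $l\ge2$. Otherwise $c_1=\alpha$, and the display gives $c_l\ge(l-1)\alpha^*-(l-2)\alpha\ge\alpha$. In both cases the height is at least $\alpha$.

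### A.6. Theorem 2

Choose $\alpha'<\alpha$ with $\mathcal N_{\alpha'}=\mathcal N_\alpha$. Choose $\delta>0$ such that $3\delta\le\alpha-\alpha'$ and $1/(2\delta)$ is an integer.

#### A.6.1. Finitely many moments suffice

**Lemma 1.** There is an $L_1$ with the following property. Let $(b,w)$ be a weighting, and let $\mathcal I$ be a set of indices outside which $w_i=0$. If $\mathrm{span}(b_i:i\in\mathcal I)\not\subseteq\mathcal N_\alpha$, then there is a term with $j,l\le L_1$, with $i_1\in\mathcal I$ and with cost at most $\alpha-\delta$.

*Proof.* For $i\in\mathcal I$, let $\tilde w_i$ be the least positive multiple of $\delta$ that is at least $w_i$. Put $\tilde w_i=0$ otherwise. The weighting $(b,\tilde w)$ has height at most $\alpha'$, since otherwise the span would lie in $\mathcal N_{\alpha'}$. It therefore has an active term of $\tilde w$-cost below $\alpha'+\delta$.

There are finitely many possible $\tilde w$. Fix one, and consider all lists that contain an index of positive weight and have $\tilde w$-cost below $\alpha'+\delta$. Their coefficients $M_{jl}[b_{i_1}\otimes\dots\otimes b_{i_l}]$ are polynomials in the entries of $b$. By Hilbert's basis theorem, finitely many of them have the same common zeros as the whole family. The term can thus be chosen with $j,l\le L_1$, where $L_1$ does not depend on $(b,w,\mathcal I)$.

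The term contains an index from $\mathcal I$. Order it so that $i_1\in\mathcal I$ has the largest $w$-weight. Rounding is monotone, so $i_1$ also has the largest $\tilde w$-weight. By expression (3), the $w$-cost exceeds the $\tilde w$-cost by at most $\delta$. It is therefore at most $\alpha'+2\delta\le\alpha-\delta$. ∎

Fix $L>\max(L_1,\,d+2d/\delta)$.

#### A.6.2. Sampling errors

The polynomial $g_j(y)-g_j(0)$ is a linear combination of $y,\dots,y^j$. By multilinearity, the vectors (4) and (5) remain in $\mathcal V_{t+1}$ if $Y^{*j}$ is replaced by $g_j(Y^*)-g_j(0)$. Call the resulting batch averages $\tilde T_{jl}$ and $\tilde T'_{jl}$. They have mean $T_{jl}$.

For any tensor $B$ of order $l$, $E(H_l(Z)[B])^2\le l!\,|B|^2$. By equation (6), $\mathrm{var}(\tilde T_{jl}[B])\le C\epsilon_j^2|B|^2$, where $\epsilon_j^2=\sigma^{2j}/n$.

Let $A$ have order $l-h$ and be independent of the batch, and put $e=(\tilde T_{jl}-T_{jl})[A]$. Sum the variance bound over co-ordinates and use Markov's inequality. With probability tending to 1,

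$$|e|^2\le p^h\epsilon_j^2|A|^2\log p,\qquad |(\gamma^{\mathrm T})^{\otimes h}e|^2\le\epsilon_j^2|A|^2\log p. \tag{9}$$

The same bounds hold for $\tilde T'_{jl}$.

At stage $t$ write

$$G_t=\gamma^{\mathrm T}P_{\mathcal V_t}\gamma=\sum_is_i^2b_ib_i^{\mathrm T},\qquad x_i=P_{\mathcal V_t}\gamma b_i/s_i .$$

Then $x_i$ is a unit vector in $\mathcal V_t$ and $\gamma^{\mathrm T}x_i=s_ib_i$. The matrices $G_t$ increase with $t$. Since $\mathcal V_0$ is a uniform subspace of dimension $L\ge d$, with probability tending to 1 every $s_i^2$ is at least $1/(p\log p)$.

Let $\mathcal E$ be the event that this bound holds and that inequalities (9) hold in every round for

$$\tilde T_{jl}[X],\qquad \tilde T'_{jl}[x_i\otimes X],\qquad \tilde T_{jl}\big[X\otimes\tilde T'_{jl}[x_i\otimes X]\big].$$

Here $j,l\le L$, $i\le d$, and $X$ is any tensor product of the $x_1,\dots,x_d$ of admissible order. There are boundedly many such contractions. Each argument is independent of the batch with which it is contracted. Hence $\Pr(\mathcal E)\to1$.

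#### A.6.3. Progress in each round

We show that $\|Q_{\mathcal V}P_{\gamma\mathcal A_\alpha}\|\to0$ uniformly on $\mathcal E$. Suppose not, and take a sequence of dimensions, matrices $\gamma$ and outcomes in $\mathcal E$ along which this norm stays away from 0. Pass to a subsequence on which, at every stage $t\le L$,

$$b_i\to\bar b_i,\qquad s_i\to\bar s_i,\qquad -\log(s_i^2)/\log p\to\omega_i\in[0,1].$$

Put $\mathcal I=\{i:\bar s_i<1\}$ and $w_i=\min(\omega_i,\frac12)$. Both $|\mathcal I|$ and $\sum_i\omega_i$ are non-increasing in $t$, and both lie between 0 and $d$.

Fix $t<L$. If $\mathrm{span}(\bar b_i:i\in\mathcal I)\subseteq\mathcal N_\alpha$, then $\lim G_t$ is the identity on $\mathcal A_\alpha$, contrary to our supposition. Lemma 1 therefore gives a term $(j;i_1,\dots,i_l)$ for the basis $\bar b$, with $i_1\in\mathcal I$ and cost at most $\alpha-\delta$.

Write $\omega=\omega_{i_1}$ and $\epsilon=\epsilon_j$. Among $i_2,\dots,i_l$, let $h$ be the number of entries with $\omega_i>\frac12$. Let $X$, $B$ and $s$ be the products of the $x_i$, the $b_i$ and the $s_i$ over the other $l-1-h$ entries. We use $\lesssim$ for inequality up to a factor $p^{o(1)}$. The bound on the cost says that

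$$p^{1+h/2}\epsilon^2/s^2\lesssim p^{w_{i_1}-\delta}. \tag{10}$$

We claim that $\mathcal V_{t+1}$ contains a vector

$$x^+=\gamma c+e,\qquad c\to\bar c,\quad \bar b_{i_1}^{\mathrm T}\bar c\ne0,\quad |e|^2\lesssim p^{\omega-\delta},\quad \gamma^{\mathrm T}e\to0. \tag{11}$$

*Case $h=0$.* Take $x^+=\tilde T_{jl}[X]/s$ and $c=M_{jl}[B]$. Then $\bar b_{i_1}^{\mathrm T}\bar c\neq0$ by the definition of a term. Inequalities (9) and (10) give $|e|^2\lesssim p^{\omega-\delta}$ and $|\gamma^{\mathrm T}e|^2\lesssim p^{\omega-\delta-1}\to0$.

*Case $h\ge1$.* Now $w_{i_1}=\frac12$, so inequality (10) reads

$$\theta:=p^{(h+1)/2}\epsilon^2/s^2\lesssim p^{-\delta}.$$

Put

$$A=\tilde T'_{jl}[x_{i_1}\otimes X]/(s\,s_{i_1})=\gamma^{\otimes h}c'+e',\qquad c'=M_{jl}[b_{i_1}\otimes B].$$

The tensor $c'$ has a non-zero limit $\bar c'$. By inequalities (9), and because $\omega\le1\le(h+1)/2$,

$$|e'|^2\lesssim\theta p^{(h-1)/2+\omega},\qquad|(\gamma^{\mathrm T})^{\otimes h}e'|^2\lesssim\theta .$$

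Take $x^+=\tilde T_{jl}[X\otimes A]/s$. It equals $\gamma c+e$ with $c=M_{jl}[B\otimes\{c'+o(1)\}]$, so $\bar b_{i_1}^{\mathrm T}\bar c=|\bar c'|^2>0$. Inequalities (9) give

$$|e|^2\lesssim\theta p^{(1-h)/2}\{1+\theta p^{(h-1)/2+\omega}\}\le\theta+\theta^2p^\omega\lesssim p^{\omega-\delta}.$$

The bound for $|\gamma^{\mathrm T}e|^2$ is smaller by a factor $p$. This proves claim (11).

Suppose first that $\omega<\delta/2$. Then $e\to0$. The limit of $G_{t+1}$ therefore fixes $\bar c$, as well as every $\bar b_i$ with $i\notin\mathcal I$. These vectors are linearly independent because $i_1\in\mathcal I$. Hence $|\mathcal I|$ falls by at least 1.

Suppose next that $\omega\ge\delta/2$. In the positive semidefinite order, $2P_{\mathcal V_{t+1}}\ge P_{\mathcal V_t}+x^+x^{+\mathrm T}/|x^+|^2$. The formula for the determinant of a rank 1 update gives

$$\frac{\det G_{t+1}}{\det G_t}\ge2^{-d}\,\frac{(b_{i_1}^{\mathrm T}\gamma^{\mathrm T}x^+)^2}{s_{i_1}^2|x^+|^2}\gtrsim\frac{p^\omega}{1+p^{\omega-\delta}}\gtrsim p^{\delta/2}.$$

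Hence $\sum_i\omega_i$ falls by at least $\delta/2$.

One of these two decreases occurs in each of the $L$ rounds. This is impossible because $L>d+2d/\delta$. We conclude that

$$\|Q_{\mathcal V}P_{\gamma\mathcal A_\alpha}\|=o_P(1), \tag{12}$$

and the same holds for $\mathcal V'$.

#### A.6.4. Removing spurious directions

We have $\eta^2Q_{\hat{\mathcal S}}\le Q_{\mathcal V}+Q_{\mathcal V'}$, so result (12) gives the first assertion of the theorem.

The subspaces $\mathcal V$ and $\mathcal V'$ are independent and have bounded dimension. Their laws are invariant under orthogonal maps that fix the columns of $\gamma$. Thus $E|P_{\mathcal V}Q_\gamma P_{\mathcal V'}|^2\le C/(p-d)$. For every unit vector $u\in\hat{\mathcal S}$,

$$u^{\mathrm T}Q_\gamma u\le|Q_{\mathcal V}u|+|Q_{\mathcal V'}u|+\|P_{\mathcal V}Q_\gamma P_{\mathcal V'}\|\le2\eta+o_P(1).$$

This is the second assertion.

### A.7. Theorem 3, part (a)

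#### A.7.1. Reduction to random signs

By linearity it is enough to treat $v=b_{i_0}$ and $v'=b_{i_0'}$, where $(b,w)$ is a weighting of height at least $\alpha+\delta$ for some $\delta>0$, and $w_{i_0}>0$. We use $b$ as the co-ordinate basis of $\mathbb R^d$ and put $\mathcal I=\{i:w_i>0\}$.

Choose disjoint blocks $\mathcal B_1,\dots,\mathcal B_d\subseteq\{1,\dots,p\}$, each containing $N=\lfloor p/d\rfloor$ *cells*. Let column $i$ of $\gamma$ have entries $N^{-1/2}\xi_r$ for $r\in\mathcal B_i$, and zeros elsewhere. In the blocks with $i\in\mathcal I$ the $\xi_r$ are independent uniform signs. In the other blocks they equal 1.

An independent uniform rotation makes this $\gamma$ uniformly distributed, and rotations preserve the order and the norm of $\hat K$. By conditioning on the rotation and using Jensen's inequality, it suffices to prove the bound for the sign prior.

We shall find a $\zeta>0$ such that

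$$|E(Fx)|\le Cp^{-\zeta/4}(EF^2)^{1/2} \tag{13}$$

for every scalar statistic $F$ of order at most $D=\lfloor p^{\zeta/8}\rfloor$ and every $x=\xi_r\xi_{r'}$ with $r\in\mathcal B_{i_0}$, $r'\in\mathcal B_{i_0'}$ and $r\ne r'$. This suffices. Indeed,

$$(\gamma v)^{\mathrm T}\hat K\gamma v'=N^{-1}\sum_{r,r'}\xi_r\xi_{r'}\hat K_{rr'},$$

and the Cauchy–Schwarz inequality bounds the modulus of its expectation by $(Cp^{-\zeta/4}+N^{-1/2})(E|\hat K|^2)^{1/2}$. The second summand accounts for the terms with $r=r'$.

#### A.7.2. A cumulant bound

Let $f(y|u)$ be the density of $Y^*$ given $U=u$. An observation $o=(z,y)$ has density $f_\xi(o)=f(y|\gamma^{\mathrm T}z)\ge q(y)$ with respect to $\mu$, the product of $N_p(0,I)$ and Lebesgue measure. Define the joint cumulants over $\xi$

$$\kappa_m(o_1,\dots,o_m)=\mathrm{cum}\{x,f_\xi(o_1),\dots,f_\xi(o_m)\},$$

and let $\|\kappa_m\|$ be the norm in $L^2\{(\mu/q)^{\otimes m}\}$. Note that $\kappa_0=Ex=0$. The moment–cumulant formula gives

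$$E_\xi\Big\{x\prod_{\nu=1}^nf_\xi(o_\nu)\Big\}=\sum_{S\subseteq\{1,\dots,n\}}\kappa_{|S|}(o_S)\,E_\xi\prod_{\nu\notin S}f_\xi(o_\nu).$$

Consequently

$$E(Fx)=\sum_SE(F\Lambda_S),\qquad \Lambda_S=\kappa_{|S|}(o_S)\Big/\prod_{\nu\in S}f_\xi(o_\nu).$$

Since $\int f_\xi\,d\mu=1$ for every $\xi$, the function $\kappa_m$ integrates to 0 in each argument. Given $\xi$, the $\Lambda_S$ are therefore mutually orthogonal, and those with $|S|>D$ are orthogonal to $F$. Also $E\Lambda_S^2\le\|\kappa_{|S|}\|^2$, because $f_\xi\ge q$. Hence

$$\{E(Fx)\}^2\le EF^2\sum_{m=1}^Dn^m\|\kappa_m\|^2. \tag{14}$$

#### A.7.3. Expansion of the cumulants

For a multi-index $\beta$, let $c_{j\beta}$ be the coefficient of $E(Y^j|U)$ on the orthonormal Hermite polynomial with index $\beta$. Then $\sum_\beta c_{j\beta}^2\le1$. Put

$$\lambda_\beta=\int\Big(\sum_jc_{j\beta}\sigma^{-j}\pi_j\Big)^2\frac{dy}q,\qquad\bar\lambda_\beta=\sum_j\tau_jc_{j\beta}^2 .$$

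Inequality (8) gives $\lambda_\beta\le\bar\lambda_\beta$, and $\sum_\beta\bar\lambda_\beta\le C$. By equation (7) and Mehler's formula, the inner product in $L^2(\mu/q)$ is

$$\langle f_\xi,f_{\xi'}\rangle=\sum_\beta\lambda_\beta\prod_{i\in\mathcal I}\Big(N^{-1}\sum_{r\in\mathcal B_i}\xi_r\xi_r'\Big)^{\beta_i}. \tag{15}$$

A *group of type* $\beta$ is formed by dropping $\beta_i$ balls independently and uniformly into the cells of $\mathcal B_i$, for each $i\in\mathcal I$. A ball in $\mathcal B_i$ has weight $w_i$. Let $A$ be the set of cells that receive an odd number of these balls, and let $\chi_A(\xi)=\prod_{r\in A}\xi_r$. The product in equation (15) is the expectation over $A$ of $\chi_A(\xi)\chi_A(\xi')$.

Write $f_\xi=\sum_A\chi_A(\xi)f_A$. Comparing coefficients in equation (15) shows that the $f_A$ are orthogonal, with $\|f_A\|^2=\sum_\beta\lambda_\beta\Pr_\beta(A)$. By multilinearity of cumulants,

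$$\|\kappa_m\|^2=\sum_{\beta^1,\dots,\beta^m}\Big(\prod_{t=1}^m\lambda_{\beta^t}\Big)\,E\big\{\mathrm{cum}(x,\chi_{A_1},\dots,\chi_{A_m})^2\big\}, \tag{16}$$

where the expectation is over independent groups of types $\beta^1,\dots,\beta^m$.

The variable $x$ is a product of one or two random signs. Put one ball in each corresponding cell, and call these balls group 0. The cumulant in equation (16) is zero unless both of the following hold:

(i) every cell contains an even number of balls;

(ii) the groups $0,\dots,m$ are connected through shared cells.

Condition (i) follows by changing the sign of one $\xi_r$, and condition (ii) follows from independence. The modulus of the cumulant is at most the number of cyclically ordered partitions of $m+1$ objects, which is at most $(m+1)^m$.

#### A.7.4. Counting

Let $R(\beta)=\sum_{i\in\mathcal I}\beta_i$ be the number of balls in a group. By condition (ii), only types with $R(\beta)\ge1$ contribute. For such a type put

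$$e(\beta)=1+\sum_i\beta_iw_i-2\max\{w_i:\beta_i>0\}.$$

If $c_{j\beta}\ne0$, then $aj+e(\beta)$ is the cost of an active term, so it is at least $\alpha+\delta$. It is also at least $w_{\min}R(\beta)$, where $w_{\min}$ is the least positive weight. A convex combination of these two bounds gives

$$aj+e(\beta)\ge\alpha+\zeta R(\beta),\qquad \zeta=\delta w_{\min}/(\alpha+\delta).$$

Inequality (8) then yields

$$n\lambda_\beta\le\bar\lambda_\beta\,p^{e(\beta)-\zeta R(\beta)}. \tag{17}$$

Consider a configuration that satisfies conditions (i) and (ii). Order the groups, starting with group 0, so that each later group has a ball in a cell that an earlier group occupies. Choose one such ball in each later group and call it a *link*. List the balls group by group, and call a ball *old* if it is not the first in its cell. All $m$ links are old.

Let $J$ be the number of old balls. By condition (i), at least half of the balls in each occupied cell are old. The total weight of all balls is therefore at most twice that of the old balls. The largest weight in a group is at least the weight of its link, and every weight is at most $\frac12$. Thus

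$$\sum_{t=1}^me(\beta^t)\le m+2\sum_{\text{old}}w-2\sum_{\text{links}}w\le m+(J-m)=J. \tag{18}$$

Let $R=\sum_tR(\beta^t)$, so that $R\ge m$ and $R\ge J$. The balls can be partitioned according to shared cells in at most $(R+2)^R$ ways. A given partition has probability at most $N^{-J}\le(2d)^Rp^{-J}$, since every old ball must fall in a prescribed cell. Combining this with inequalities (17) and (18) gives

$$n^m\Big(\prod_t\lambda_{\beta^t}\Big)\Pr\{\text{(i) and (ii)}\}\le\Big(\prod_t\bar\lambda_{\beta^t}\Big)\{2d(R+2)p^{-\zeta}\}^R .$$

*Types with $R\le p^{\zeta/4}$.* For large $p$ the last factor is at most $(6dp^{-3\zeta/4})^m$. The squared cumulant is at most $(4p^{\zeta/4})^m$, because $m\le D$. These types contribute at most $(Cp^{-\zeta/2})^m$ to $n^m\|\kappa_m\|^2$.

*Types with $R>p^{\zeta/4}$.* Some block receives $R'\ge p^{\zeta/4}/d$ random balls. Let $\bar\xi$ be the mean of the $N$ signs in that block. The probability that these balls produce a prescribed set $A$ of odd cells is

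$$E(\chi_A\bar\xi^{R'})\le E|\bar\xi|^{R'}\le2^{-R'}+2e^{-N/8},$$

by Hoeffding's inequality. This bounds the probability of condition (i). The remaining factors in expressions (14) and (16) sum to at most

$$D\{Cn(D+1)^2\}^D=\exp\{O(p^{\zeta/8}\log p)\}.$$

These types therefore contribute less than any negative power of $p$.

The sum in inequality (14) is thus at most $Cp^{-\zeta/2}$, which proves inequality (13).

### A.8. Theorem 3, part (b)

Run the recursion (4)–(5), with $L$ as in Appendix A.6, on lists of spanning vectors and without orthogonalization. This produces a bounded number of vectors that span $\mathcal V$. Their entries are polynomials of bounded degree in the data and the starting vectors.

Choose a largest subset of these vectors whose Gram determinant is not almost surely zero. Let $B$ be the matrix with these columns and let $\Delta=\det(B^{\mathrm T}B)$. By rotational invariance, neither this choice nor the law of $\Delta$ depends on $\gamma$. By maximality, $B$ spans $\mathcal V$ almost surely on $\{\Delta>0\}$. Hence

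$$\hat K=B\,\mathrm{adj}(B^{\mathrm T}B)B^{\mathrm T}=\Delta P_{\mathcal V}$$

almost surely, both sides being zero when $\Delta=0$. This is a polynomial of bounded degree, and $E|\hat K|^2\le CE\Delta^2$.

We use the following form of hypercontractivity (Mossel *et al.* (2010), section 3.2). Consider a polynomial of bounded degree in any number of independent random vectors, each having one of finitely many fixed laws with all moments finite. Its $L^4$-norm is at most a constant times its $L^2$-norm, and the constant depends only on the degree and the laws.

Given $\gamma$, the variable $\Delta$ is such a polynomial in copies of $(U,Y)$ and standard normal variables. Since $\Delta\ge0$, Hölder's inequality gives $E\Delta\ge c(E\Delta^2)^{1/2}$. For a unit vector $v\in\mathcal A_\alpha$, result (12) now implies that

$$E\{(\gamma v)^{\mathrm T}\hat K\gamma v\}\ge E\Delta-(E\Delta^2)^{1/2}(E|Q_{\mathcal V}\gamma v|^4)^{1/2}\ge\{c-o(1)\}(E\Delta^2)^{1/2}.$$

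Finally, average $\hat K$ over the starting vectors. This preserves the left-hand side and does not increase $E|\hat K|^2$. The result is a non-zero statistic of bounded order with the required property.

## References

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2023) SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In *Proc. 36th Conf. Learning Theory*.

Balanov, A., Bendory, T. and Edidin, D. (2026a) The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. *Preprint* arXiv:2605.30095.

——— (2026b) Sample complexity of weak-signal latent-variable models. *Preprint* arXiv:2610.24770.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020) Optimal rates of estimation for multi-reference alignment. *Math. Statist. Learn.*, **2**, 25–75.

Ben Arous, G., Gheissari, R. and Jagannath, A. (2021) Online stochastic gradient descent on non-convex losses from high-dimensional inference. *J. Mach. Learn. Res.*, **22**, no. 106.

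Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021) Statistical query algorithms and low-degree tests are almost equivalent. In *Proc. 34th Conf. Learning Theory*.

Cook, R. D. (1998) *Regression Graphics*. New York: Wiley.

Cook, R. D. and Li, B. (2002) Dimension reduction for conditional mean in regression. *Ann. Statist.*, **30**, 455–474.

Damian, A., Lee, J. D. and Bruna, J. (2025) The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. *Preprint*.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024) Computational-statistical gaps in Gaussian single-index models. In *Proc. 37th Conf. Learning Theory*.

Defilippis, L., Krzakala, F., Loureiro, B. and Maillard, A. (2026) A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. *Preprint*.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025) Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. *Preprint*.

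Hopkins, S. B., Shi, J. and Steurer, D. (2015) Tensor principal component analysis via sum-of-squares proofs. In *Proc. 28th Conf. Learning Theory*.

Jia, H. and Vijayaraghavan, A. (2026) Low-degree method fails to predict robust subspace recovery. *Preprint* arXiv:2603.02594.

Joshi, N., Koubbi, H., Misiakiewicz, T. and Srebro, N. (2025) Learning single-index models via harmonic decomposition. *Preprint*.

Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*. Berlin: Springer.

Lee, J. D., Oko, K., Suzuki, T. and Wu, D. (2024) Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *Adv. Neural Inform. Process. Syst.*, **37**.

Li, K.-C. (1991) Sliced inverse regression for dimension reduction (with discussion). *J. Am. Statist. Ass.*, **86**, 316–342.

——— (1992) On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *J. Am. Statist. Ass.*, **87**, 1025–1039.

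Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010) Noise stability of functions with low influences: invariance and optimality. *Ann. Math.*, **171**, 295–341.

Richard, E. and Montanari, A. (2014) A statistical model for tensor PCA. *Adv. Neural Inform. Process. Syst.*, **27**.

Schramm, T. and Wein, A. S. (2022) Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, **50**, 1833–1858.

Sohn, Y. and Wein, A. S. (2025) Sharp phase transitions in estimation with low-degree polynomials. In *Proc. 57th ACM Symp. Theory of Computing*.

Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B. and Krzakala, F. (2025) Fundamental computational limits of weak learnability in high-dimensional multi-index models. In *Proc. 28th Int. Conf. Artificial Intelligence and Statistics*.

Yin, X. and Cook, R. D. (2002) Dimension reduction for the conditional $k$th moment in regression. *J. R. Statist. Soc.* B, **64**, 159–175.
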